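# INVERTING THE EXACT TRANSITION PROBABILITIES OF THE INDEPENDENCE METROPOLIS SAMPLER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith and Tierney computed the $n$-step distribution of an independence Metropolis sampler from its weights. We solve the inverse problem: to find weights for which the chain, started at its first proposal, has exactly a prescribed distribution after $n$ proposals. If infinite ratios of weights are allowed in boundary cases, there is an explicit and unique solution whenever any rule for choosing among $n\ge2$ proposals can produce that distribution. We then determine all possible running time distributions of exact samplers that return one of their proposals, and realize each by stopping such a Metropolis chain. When the ratio of target to proposal is bounded, one of these chains minimizes the mean of every increasing convex function of the running time. All the constructions require the distribution of that ratio under the proposal. An exponential example is solved in closed form.

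## 1. Introduction

Suppose that we have independent draws $Y_1,Y_2,\ldots$ from a distribution $P$ on $(E,\mathcal E)$, and need one draw from a distribution $\Pi$ with density $w=d\Pi/dP$. Let $U_1,U_2,\ldots$ be uniform on $(0,1)$, independent of each other and of the $Y_i$. Given a positive weight function $v$, the independence Metropolis sampler sets $X_1=Y_1$ and

$$X_i=\begin{cases}Y_i&\text{if } U_i\le v(Y_i)/v(X_{i-1}),\\ X_{i-1}&\text{otherwise.}\end{cases}\tag{1}$$

Building on the eigenanalysis of Liu (1996), Smith and Tierney (1996) found the transition probabilities of this chain for any number of steps. Their formula, applied to a starting state of weight zero, shows that $X_n$ has $P$-density

$$v(y)\int_{v(y)}^\infty\frac{n\lambda^{n-1}(z)}{z^2}\,dz,\qquad\text{where }\lambda(z)=\int\Big(1-\frac vz\Big)_+dP.\tag{2}$$

The customary choice $v=w$ gives $\Pi$ in the limit. If $w^*$ denotes the essential supremum of $w$, the total variation error is then at most $(1-1/w^*)^n$, but it does not in general vanish.

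If we intend to stop at time $n$, however, the limit is irrelevant. Can $v$ be chosen so that (2) is exactly $w$? Since $X_n$ must lie in a set $A$ whenever all $n$ proposals do, a necessary condition is

$$\Pi(A)\ge P(A)^n\quad\text{for all }A\in\mathcal E.\tag{3}$$

This condition applies to every method of selecting one of the proposals. We show that for $n\ge2$ it is the only obstacle, provided that infinite ratios of weights are allowed when equality holds for some $A$ with $0<P(A)<1$. Although (2) leads to a nonlinear integral equation for $v$, the equation separates when written in terms of rejection probabilities. The rejection probability at $x$ must be the smallest nonnegative root $r$ of

$$w(x)\,r-r^n=\int\{w(x)-w(y)\}_+\,P(dy),\tag{4}$$

and the weights follow by one integration.

The stationary distribution of the resulting chain is in general not $\Pi$. Also, (4) requires the one-dimensional distribution of $w$ under $P$, which the usual sampler does not. We assume throughout that this distribution is known.

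Section 2 derives the solution on a finite state space. Section 3 treats general state spaces and allows the chain to be stopped at a random time. Section 4 characterizes the possible running times of exact selection procedures and, for bounded $w$, finds the best one. Section 5 gives an example.

## 2. Discrete case

Let $E=\{1,\ldots,m\}$, with proposal probabilities $p_k>0$ and weights $0<v_1\le\cdots\le v_m$. Write $F_k=\sum_{j\le k}p_j$ and $V_k=\sum_{j\le k}p_jv_j$. The rejection probability at $k$ is

$$r_k=F_k-V_k/v_k.\tag{5}$$

**Proposition 1.** For $1\le k\le m$ and $n\ge1$,

$$\Pr\{X_n\le k\}=r_k^n+(F_k-r_k)\frac{\Pr\{X_n=k\}}{p_k}.\tag{6}$$

*Proof of Proposition 1.* Let $f_k(j)$ equal $1$ for $j<k$, $1-V_k/(p_kv_k)$ for $j=k$, and $0$ for $j>k$. Liu (1996) showed that the transition matrix $K$ satisfies $Kf_k=r_kf_k$. By (5), the mean of $f_k$ under $P$ is $r_k$. Hence ${\rm E}f_k(X_n)=r_k^n$, which is (6).

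Once the distribution of $X_n$ is prescribed, each equation (6) contains only one unknown. Let the target probabilities be $\pi_k$, order the states so that $w_k=\pi_k/p_k$ is nondecreasing, and put $S_k=\sum_{j\le k}\pi_j$.

**Proposition 2.** Let $n\ge2$ and suppose that $S_k>F_k^n$ for $1\le k<m$. Let $\rho_k$ be the smallest nonnegative zero of

$$h_k(s)=s^n+(F_k-s)w_k-S_k.$$

Then $X_n$ has distribution $\{\pi_k\}$ for the weights

$$v_1=1,\qquad v_{k+1}=v_k\,\frac{F_k-\rho_k}{F_k-\rho_{k+1}}.\tag{7}$$

*Proof of Proposition 2.* We have $h_k(0)\ge0$, with equality for $k=1$. For $k<m$ we also have $h_k(F_k)<0$ and

$$h_{k+1}(s)-h_k(s)=(w_{k+1}-w_k)(F_k-s).$$

Thus the zeros exist, $\rho_1=0$, and $\rho_k\le\rho_{k+1}<F_k$. The weights (7) are therefore positive and nondecreasing. Induction gives $V_k=(F_k-\rho_k)v_k$, so $r_k=\rho_k$.

If $\Pr\{X_n\le k\}=S_k$, then comparing (6) with $h_k(\rho_k)=0$ gives $\Pr\{X_n=k\}=\pi_k$, and so $\Pr\{X_n\le k-1\}=S_{k-1}$. The result follows by downward induction from $k=m$.

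## 3. The general case

Equation (7) suggests specifying a sampler by its rejection probabilities. For measurable $r:E\to[0,1]$ and $0\le t\le1$, put

$$\Delta(t)=P\{r\le t\}-t,\qquad \Delta(t-)=P\{r<t\}-t.$$

Call $r$ *admissible* if $\Delta(t)\ge0$ for all $t$. In that case $\Delta(t-)\ge0$ as well. With the convention $1/0=\infty$, define

$$a(s,t)=\exp\Big\{-\int_s^t\frac{dz}{\Delta(z)}\Big\}\quad\text{for }s<t,\tag{8}$$

and $a(s,t)=1$ for $s\ge t$. The *sampler attached to $r$* has $X_1=Y_1$ and accepts $Y_i$ when $U_i\le a(r(Y_i),r(X_{i-1}))$. If

$$v(y)=\exp\int_{1/2}^{r(y)}\frac{dz}{\Delta(z)}\tag{9}$$

is positive and finite, this is the rule (1). We call a sampler *ordinary* if it agrees, off a $P$-null set, with (1) for some positive finite $v$. In general, the acceptance probabilities are limits of ordinary ones, obtained by replacing $\Delta$ with $\Delta+\epsilon$, and some downhill moves may be forbidden.

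Give the $i$'th proposal the *score*

$$R_i=\max\{t\in[0,1]:a(r(Y_i),t)\ge U_i\}.$$

The maximum exists because $a(s,\cdot)$ is nonincreasing and left continuous. We have $R_i\ge r(Y_i)$, and $Y_i$ is accepted exactly when $R_i\ge r(X_{i-1})$.

**Lemma 1.** (i) For admissible $r$, the scores are uniform on $[0,1]$. In particular, $r(x)$ is the rejection probability at $x$.

(ii) For positive finite $v$, the function $r=\lambda(v)$ is admissible, and its sampler agrees with (1) off a $P$-null set.

*Proof of Lemma 1.* Let $H(t)=P\{r\le t\}$, and define $a_\epsilon$ by (8) with $\Delta+\epsilon$ in place of $\Delta$. As a function of $s\le t$, the product $\{\Delta(s)+\epsilon\}a_\epsilon(s,t)$ has Stieltjes differential $a_\epsilon(s,t)H(ds)$. Hence

$$\int_{[0,t]}a_\epsilon(s,t)H(ds)=\Delta(t)+\epsilon-\epsilon a_\epsilon(0,t).$$

Letting $\epsilon\downarrow0$ gives $\Pr\{R_i\ge t\}=\Delta(t)+1-H(t)=1-t$, which proves (i).

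For (ii), $\lambda$ is the continuous distribution function of $Z=v(Y_1)/U_1$. Thus $\lambda(Z)$ is uniform and at least $r(Y_1)$, so $r$ is admissible. Above the essential infimum of $v$, the function $\lambda$ is locally Lipschitz and strictly increasing, and almost everywhere

$$z\lambda'(z)=P\{v\le z\}-\lambda(z)=\Delta(\lambda(z)).$$

Substitution in (8) gives $a(\lambda(z),\lambda(z'))=z/z'$ for positive $z\le z'$ not below that infimum. This completes the proof of Lemma 1.

A *stopping rule* is an almost surely finite stopping time $\sigma\ge1$ of the sequence of scores, possibly using independent randomization. Write $M_k=\max_{i\le k}R_i$, and let $g$ be the distribution function of $M_\sigma$. By Lemma 1, $g$ depends on the rule but not on $r$. It is absolutely continuous, because $M_\sigma$ is one of the $R_i$. For the rule $\sigma=n$ we have $g(s)=s^n$. Finally, let

$$\phi(u)=\int(u-w)_+\,dP=\int_0^uP\{w<z\}\,dz.$$

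**Theorem 1.** Suppose that a stopping rule $\sigma$ satisfies

$$\Pi(A)\ge g(P(A))\quad\text{for all }A\in\mathcal E.\tag{10}$$

For $u\ge0$, let $\rho(u)$ be the smallest root $s\in[0,1]$ of

$$us-g(s)=\phi(u).\tag{11}$$

Then $r=\rho(w)$ is admissible, and its sampler has $X_\sigma\sim\Pi$.

The proof uses two more lemmas. The first concerns equation (11).

**Lemma 2.** Under (10), the root $\rho(u)$ exists and is nondecreasing in $u$, and $r=\rho(w)$ is admissible. After a $P$-null set is removed from $E$, $\rho$ is strictly increasing on the values taken by $w$.

*Proof of Lemma 2.* At $s=0$ the left side of (11) is $0\le\phi(u)$. At $s=P\{w<u\}$, by (10), it is at least $us-\Pi\{w<u\}=\phi(u)$. So the root exists,

$$\rho(u)\le P\{w<u\},\tag{12}$$

and $us-g(s)<\phi(u)$ for $s<\rho(u)$. For such $s$ and $u'>u$, (12) gives $(u'-u)s\le\phi(u')-\phi(u)$, so that $u's-g(s)<\phi(u')$. Therefore $\rho(u')\ge\rho(u)$.

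The right side of (12), evaluated at $u=w(Y_1)$, is stochastically no larger than a uniform variable. Hence $r$ is admissible.

Finally, suppose $u<u'$ and $\rho(u)=\rho(u')=t$. Then (11) gives $\int_u^{u'}P\{w<z\}\,dz=t(u'-u)$, which with (12) forces $P\{u\le w<u'\}=0$. Thus on each of the countably many intervals where $\rho$ is constant, the distribution of $w$ can charge only the largest point, if there is one. This completes the proof of Lemma 2.

The next lemma extends (2) and (6) to stopping rules. Let $\kappa_s$ be the conditional distribution of a score given $r(Y_i)=s$, so that $\kappa_s[t,1]=a(s,t)$. Put $G(s)=\int g'\,d\kappa_s$, where $g'$ is a fixed nonnegative density of $g$.

**Lemma 3.** For any admissible $r$ and any stopping rule $\sigma$, the distribution $Q$ of $X_\sigma$ has $P$-density $G(r(y))$. Moreover, whenever $G(t)<\infty$,

$$Q\{r\le t\}=g(t)+\Delta(t)G(t),\qquad Q\{r<t\}=g(t)+\Delta(t-)G(t).\tag{13}$$

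The proof compares the chain with the proposal of highest score. For ordinary samplers at a fixed time, Shin, Pang and Jun (2026) and Kurennoy, Yarullin and Reid (2026) showed that these two have the same distribution. We need that identity jointly with the whole sequence of scores.

*Proof of Lemma 3.* For $z<t$ we have $\Delta(z)\le\Delta(t)+t-z$. This has two consequences. First, if $\Delta(t)=0$ then $a(s,t)=0$ for all $s<t$. Second, $\{\Delta>0\}$ is a countable union of intervals $[t_0,t_1)$ on each of which $1/\Delta$ is bounded. So on $\{\Delta(R)>0\}$, a proposal and its score $(Y,R)$ have joint distribution

$$1\{r(y)\le t\}\,\frac{a(r(y),t)}{\Delta(t)}\,P(dy)\,dt.$$

Take two independent pairs $(Y,R)$ and $(Y',R')$, and consider the event $r(Y)\le R'<R$. On this event, almost surely, $r(Y)<R'$ and $a(r(Y),R')\ge a(r(Y),R)>0$. Hence $\Delta(R')$ and $\Delta(R)$ are positive. The joint density of $(Y,R,Y',R')$ on the event is therefore

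$$1\{r(y)\vee r(y')\le t'<t\}\,\frac{a(r(y),t')\,a(r(y'),t')\,a(t',t)}{\Delta(t')\Delta(t)},\tag{14}$$

which is symmetric in $y$ and $y'$.

Let $J_k$ be the index of the largest of $R_1,\ldots,R_k$. We claim that the first $k$ proposals can be rearranged as $\tilde Y_1,\ldots,\tilde Y_k$, using only the first $k$ pairs, so that $X_k=\tilde Y_{J_k}$ and $(\tilde Y_i,R_i)_{i\le k}$ has the same distribution as $(Y_i,R_i)_{i\le k}$. This is clear for $k=1$. Assume it for $k$, so that $r(X_k)\le M_k$ almost surely, and append the next pair.

- If $R_{k+1}>M_k$, the proposal is accepted and $J_{k+1}=k+1$.
- If $R_{k+1}<r(X_k)$, it is rejected and $J_{k+1}=J_k$.
- If $r(X_k)\le R_{k+1}<M_k$, it is accepted although $J_{k+1}=J_k$.

In the last case we exchange $\tilde Y_{J_k}$ and $Y_{k+1}$, leaving the scores in place. Applying (14) on each event $\{J_k=j\}$ shows that this preserves the joint distribution. The claim follows.

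For bounded measurable $f$, let $\bar f(t)={\rm E}\{f(Y)\mid R=t\}$. The claim gives ${\rm E}\{f(X_k)\mid R_1,\ldots,R_k\}=\bar f(M_k)$. Summing over the events $\{\sigma=k\}$, we obtain

$${\rm E}f(X_\sigma)={\rm E}\bar f(M_\sigma)=\int_0^1\bar f(t)g'(t)\,dt={\rm E}\{f(Y)g'(R)\}.\tag{15}$$

This identifies the density of $Q$.

For (13), split the event $\{r(Y)\le t\}$ into $\{R<t\}$ and $\{r(Y)\le t\le R\}$. The first part contributes $g(t)$ to the last expectation in (15). The second has probability $\Delta(t)$, and on it $R$ has conditional distribution $\kappa_t$, because $a(s,z)=a(s,t)a(t,z)$ for $s\le t\le z$. The event $\{r(Y)<t\}$ is treated in the same way. This completes the proof of Lemma 3.

*Proof of Theorem 1.* Remove the null set in Lemma 2, so that $r$ and $w$ order the states identically and $w$ is a monotone function of $r$. Fix $y$, and put $u=w(y)$ and $t=r(y)$. Then $\phi(u)=uP(A)-\Pi(A)$ for both $A=\{r\le t\}$ and $A=\{r<t\}$. Thus (11) becomes

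$$\Pi\{r\le t\}=g(t)+\Delta(t)w(y),\qquad \Pi\{r<t\}=g(t)+\Delta(t-)w(y).$$

Let $\delta=G(r)-w$, the density of $Q-\Pi$. Subtracting from (13), we find for almost every $y$ that

$$\int_{\{r\le r(y)\}}\delta\,dP=\Delta(r(y))\,\delta(y),\qquad \int_{\{r<r(y)\}}\delta\,dP=\Delta(r(y)-)\,\delta(y).$$

Since $\delta$ is integrable, Fubini's theorem gives, for every $t$,

$$\Big(\int_{\{r\le t\}}\delta\,dP\Big)^2=\int_{\{r\le t\}}\{\Delta(r(y))+\Delta(r(y)-)\}\,\delta(y)^2\,P(dy).$$

The right side is nondecreasing in $t$. The left side vanishes at $t=1$, because $Q$ and $\Pi$ are both probability measures. Hence it vanishes for all $t$. As $\delta$ is a function of $r$, it follows that $\delta=0$ almost everywhere. This completes the proof of Theorem 1.

We can now answer the question of Section 1.

**Theorem 2.** Let $n\ge2$. There is an admissible $r$ whose sampler has $X_n\sim\Pi$ if and only if (3) holds. It is unique up to null sets and is given by (4). The sampler is ordinary if and only if (3) is strict whenever $0<P(A)<1$. In that case its weights are given by (9), and they are essentially bounded if $w^*<n$.

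*Proof of Theorem 2.* Necessity was noted in Section 1, and existence is Theorem 1 with $g(s)=s^n$.

Suppose an admissible $r$ gives $X_n\sim\Pi$. Then $w=G(r)$ almost everywhere, where $G(t)=\int nz^{n-1}\kappa_t(dz)$. Since $\kappa_t$ is supported on $[t,1]$ and increases stochastically with $t$, the function $G$ is nondecreasing and $G(t)\ge nt^{n-1}$. For $u=G(t)$ we thus have $w\le u$ on $\{r\le t\}$ and $w\ge u$ elsewhere. By (13),

$$\phi(u)=uP\{r\le t\}-\Pi\{r\le t\}=ut-t^n.$$

As $us-s^n$ is strictly increasing for $s\in[0,t]$, we conclude that $t=\rho(u)$. Hence $r=\rho(w)$ almost everywhere.

If the sampler is ordinary and $0<P(A)<1$, there is positive probability that $Y_1\notin A$ while $Y_n$ lies in $A$ and is accepted. So (3) is strict.

Conversely, suppose (3) is strict. If $\Delta(t-)=0$ for some $t\in(0,1)$, then (13) gives equality in (3) for $A=\{r<t\}$, which has $P(A)=t$. So the lower semicontinuous function $\Delta(t-)$ is positive on $(0,1)$, and $1/\Delta$ is locally bounded there. It is also bounded near $0$ if $P\{r=0\}>0$, and admissibility gives $P\{r=1\}=0$. Hence (9) is positive and finite almost everywhere. Finally $nr^{n-1}\le G(r)=w$, so $r$ is essentially bounded away from $1$ when $w^*<n$. This completes the proof of Theorem 2.

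Theorem 1 also applies to ergodic averages. Take $\sigma$ uniform on $\{1,\ldots,n\}$ and independent of the chain, so that $g(s)=(s+\cdots+s^n)/n$. If (10) holds, the resulting sampler makes $n^{-1}\sum_{i\le n}f(X_i)$ exactly unbiased for every $\Pi$-integrable $f$.

## 4. Running times

A *selection procedure* reads proposals up to an almost surely finite time $\tau\ge1$ and returns one of $Y_1,\ldots,Y_\tau$. Here $\tau$ is a stopping time of any filtration $(\mathcal F_k)$ for which $Y_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. The procedure may use randomization, unlimited memory and full knowledge of $P$ and $\Pi$. It is *exact* if its output has distribution $\Pi$.

**Theorem 3.** Let $c_k$, $k\ge0$, be the probability that a given distribution on $\{1,2,\ldots\}$ assigns to $(k,\infty)$. The following are equivalent.

(i) Some exact selection procedure has this running time distribution.

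(ii) For every $A$ with $p=P(A)<1$,

$$1-\Pi(A)\le(1-p)\sum_{k=0}^\infty\ \min_{0\le j\le k}c_j\,p^{k-j}.\tag{16}$$

(iii) There are an admissible $r$ and constants $b_k$ such that $\sigma=\min\{k\ge1:M_k>b_k\}$ has this distribution and $X_\sigma\sim\Pi$.

*Proof of Theorem 3.* Write $\beta_k(p)$ for the minimum in (16), with $0^0=1$. Then $\beta_0=1$ and $\beta_k(p)=\min\{c_k,\,p\beta_{k-1}(p)\}$.

Assume (i), and let $\alpha_k=\Pr\{\tau>k,\ Y_1,\ldots,Y_k\in A\}$. Then $\alpha_k\le c_k$ and $\alpha_k\le p\alpha_{k-1}$, so $\alpha_k\le\beta_k(p)$. The output can lie outside $A$ only if the first proposal outside $A$ arrives by time $\tau$. That event has probability $(1-p)\sum_k\alpha_k$, which proves (ii).

Assume (ii). The function $p\beta_{k-1}(p)$ is continuous and nondecreasing on $[0,1]$, running from $0$ to $c_{k-1}$. Choose $b_k$ with $b_k\beta_{k-1}(b_k)=c_k$. For the rule $\sigma$ in (iii), induction gives

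$$\Pr\{\sigma>k,\ M_k\le p\}=(p\wedge b_k)\,\beta_{k-1}(p\wedge b_k)=\beta_k(p).$$

Setting $p=1$ shows that $\sigma$ has the required distribution. Decomposing according to the first score above $p$ gives $1-g(p)=(1-p)\sum_k\beta_k(p)$ for $p<1$. Thus (16) is condition (10), and Theorem 1 supplies $r$. Clearly (iii) implies (i), and the proof is complete.

For bounded $w$, one of these running time distributions is smallest in a strong sense. For $k\ge0$ define

$$e_k=\sup_{A:\,P(A)<1}\frac{P(A)^k-\Pi(A)}{1-P(A)}.\tag{17}$$

**Theorem 4.** Suppose $w^*<\infty$. Every exact selection procedure has ${\rm E}(\tau-k)_+\ge e_k$ for all $k\ge0$. The stopping rule

$$\sigma=\min\{k\ge1:\ M_k>(e_k-e_{k+1})^{1/k}\}\tag{18}$$

satisfies (10) and has ${\rm E}(\sigma-k)_+=e_k$ for all $k\ge0$. Consequently the sampler of Theorem 1 for this rule is exact, and

$${\rm E}\psi(\sigma)\le{\rm E}\psi(\tau)$$

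for every nondecreasing convex $\psi$ and every exact selection procedure. In particular ${\rm E}\sigma=w^*$, and $\sigma\le n$ almost surely whenever (3) holds.

*Proof of Theorem 4.* With $p=P(A)$, the ratio in (17) is

$$d_k(A)=\frac{1-\Pi(A)}{1-p}-\sum_{j<k}p^j.$$

Bound the first $k$ terms of the series in (16) by $1,p,\ldots,p^{k-1}$, and the rest by $c_k,c_{k+1},\ldots$. This gives $d_k(A)\le\sum_{j\ge k}c_j={\rm E}(\tau-k)_+$, which is the lower bound.

The sequence $e_k$ is nonincreasing, with $e_0=w^*$ and $e_1=w^*-1$. Taking $A=\emptyset$ shows that it is nonnegative. It tends to zero by the lower bound applied to rejection sampling.

Now put $c_k=e_k-e_{k+1}$. Given $k\ge0$, choose sets $A_i$ such that $d_{k+1}(A_i)\to e_{k+1}$ and $P(A_i)$ converges, say to $q$. Evaluating $d_k$ and $d_{k+2}$ along the same sequence gives

$$e_k\ge e_{k+1}+q^k,\qquad e_{k+2}\ge e_{k+1}-q^{k+1}.$$

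That is, $c_k\ge q^k$ and $c_{k+1}\le q^{k+1}$. Hence the thresholds $b_k=c_k^{1/k}$, $k\ge1$, lie in $[0,1]$ and are nonincreasing.

Since $M_k$ is nondecreasing, $\{\sigma>k\}=\{M_k\le b_k\}$. This event has probability $c_k$, so ${\rm E}(\sigma-k)_+=e_k$. Also, for $p=P(A)<1$,

$$\frac{1-g(p)}{1-p}=1+\sum_{j\ge1}(p\wedge b_j)^j.$$

If all $b_j\ge p$, then $g(p)=0$ and (10) is trivial. Otherwise, let $k$ be the first index with $b_k<p$. The right side is then

$$\sum_{j<k}p^j+e_k\ \ge\ \sum_{j<k}p^j+d_k(A)=\frac{1-\Pi(A)}{1-p},$$

so (10) again holds.

A nondecreasing convex function on the positive integers is a constant plus a nonnegative combination of the functions $(\cdot-k)_+$. Finally, (3) says that $e_n=0$. This completes the proof of Theorem 4.

The sampler in Theorem 4 need not be ordinary. If (3) is strict for $0<P(A)<1$ and $w^*<n$, however, the ordinary sampler of Theorem 2 already attains both the deadline $n$ and the optimal mean. Put $\rho^*=\rho(w^*)$. This is less than $1$, because $w^*s-s^n$ equals $\phi(w^*)=w^*-1$ at $s=1$ and is decreasing there. Stop at the first score above $\rho^*$, or at time $n$ if that is earlier. For $\rho^*<t<1$ we have $\Delta(t)=1-t$, so the conditional density of $Y$ given $R=t$ is $a(r(y),\rho^*)/(1-\rho^*)$, which does not depend on $t$. By (15), stopping early does not change the output distribution. The mean running time is

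$$1+\rho^*+\cdots+(\rho^*)^{n-1}=w^*,$$

by (11) at $u=w^*$.

The usual sampler is geometrically ergodic exactly when $w^*<\infty$; see Smith and Tierney (1996, Section 4). The criterion for exactness in bounded time involves the lower tail of $w$ as well.

**Proposition 3.** Condition (3) holds for some $n$ if and only if $w^*<\infty$ and $\int w^{-\gamma}\,dP<\infty$ for some $\gamma>0$.

*Proof of Proposition 3.* Suppose (3) holds, where we may take $n\ge2$. Applying it to complements gives $\Pi\le nP$. Applying it to $\{w\le u\}$ gives $P\{w\le u\}\le u^{1/(n-1)}$, so any $\gamma<1/(n-1)$ will do.

Conversely, Hölder's inequality gives $\Pi(A)\ge C\,P(A)^{1+1/\gamma}$ for some $C>0$. For large $n$, this yields (3) on all sets with $P(A)\le1-1/(2w^*)$. On the remaining sets,

$$\Pi(A)\ge1-w^*\{1-P(A)\}\ge e^{-2w^*\{1-P(A)\}}\ge P(A)^{2w^*},$$

and the proof is complete.

Several earlier results bear on these. For fixed $n$, the fact that (3) guarantees the existence of *some* selection rule is Border's (1991) theorem on auctions; see also Hart and Reny (2015). On finite spaces, Alaei et al. (2012) implement such rules by passing a token along the candidates, with time-dependent probabilities found by linear programming. Thomas and Pal (2025) compute approximate selection rules for speculative sampling by convex minimization. Theorem 2 shows that a time-homogeneous Metropolis chain suffices on any space, and gives it explicitly. Theorem 3 extends Border's criterion from a fixed number of proposals to every running time distribution.

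Rejection sampling and the backward coupling of Corcoran and Tweedie (2002) are exact with geometric running times. That the mean $w^*$ cannot be improved is known; see Goc and Flamich (2024). Theorem 4 optimizes the mean together with all higher moments and the maximum. The barrier form of (18), and the criterion ${\rm E}(\tau-k)_+$, come from the work of Root (1969) and Rost (1976) on Skorokhod embedding. Lovász and Winkler (1995) give related threshold rules for finite chains. Those results concern stopping a given Markov process, whereas here the chain is constructed and its competitors may return any earlier proposal.

For the usual weights, Wang (2022) showed that the rate $1-1/w^*$ is sharp from the worst starting point. In the selection problem of Block and Polyanskiy (2023), Shin, Pang and Jun (2026) showed that the error $(1-1/w^*)^n$ is minimax given only the bound $w^*$. Their worst case violates (3). The idea of fitting the finite-time distribution of a chain, rather than its equilibrium, is used numerically by Nijkamp et al. (2019).

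## 5. An example: exponential distribution

We take the example of Smith and Tierney, in which $\Pi$ and $P$ are exponential with rates $1$ and $\theta\in(0,1)$. Under $P$ the variable $s=e^{-\theta x}$ is uniform, and $w=\theta^{-1}s^{1/\theta-1}$. The least value of $\Pi(A)$ given $P(A)=p$ is $p^{1/\theta}$. Thus (3) holds exactly when $n\theta\ge1$.

If $n\theta=1$, then (4) gives $r=s$, so $\Delta\equiv0$. Only uphill moves are accepted, and we recover the fact that the minimum of $n$ proposals is exponential with rate $1$.

Suppose $n\theta>1$. The right side of (4) is $(\theta^{-1}-1)s^{1/\theta}$. Substituting $r=s(1-\theta+\theta\eta)$, we find that $\eta=\eta(x)$ is the smallest positive root of

$$\eta=e^{-(n\theta-1)x}(1-\theta+\theta\eta)^n.\tag{19}$$

Since $r$ increases strictly with $s$, we have $\Delta(r)=s-r=\theta s(1-\eta)$. Logarithmic differentiation of (19) gives

$$\frac{n\theta-1}{\theta}\,\frac{ds}{s}=\Big(\frac1\eta-\frac{n\theta}{1-\theta+\theta\eta}\Big)d\eta,\qquad\text{so that}\qquad\frac{dr}{\Delta(r)}=\frac{1-\theta}{n\theta-1}\,\frac{d\eta}{\eta}.$$

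By (9), the chain (1) has $X_n$ exactly exponential with rate $1$ when

$$v(x)=\eta(x)^{(1-\theta)/(n\theta-1)}.\tag{20}$$

This can be checked against (2) in the case $\theta=\frac12$, $n=3$. Here $v=\eta$ and $s=8v/(1+v)^3$, and the largest weight is $v^*=\sqrt5-2$. For $z\le v^*$ we have $\lambda(z)=4z/(1+z)^2$. The part of the integral in (2) beyond $v^*$ equals $2/v^*=16/(1+v^*)^3$. So (2) becomes

$$v\Big\{\int_v^{v^*}\frac{48\,dz}{(1+z)^4}+\frac{16}{(1+v^*)^3}\Big\}=\frac{16v}{(1+v)^3}=2s=w.$$

With the usual weights, the same three proposals leave a total variation error of $1/27$.

Theorem 4 is also explicit here. For $1\le k\le1/\theta$,

$$p^k-p^{1/\theta}=\int_k^{1/\theta}p^z\log(1/p)\,dz\le(1/\theta-k)(1-p),$$

and the ratio of the two sides tends to $1$ as $p\to1$ when $k<1/\theta$. It follows that $e_k=(1/\theta-k)_+$ for all $k$. The optimal sampler therefore uses either $\lfloor1/\theta\rfloor$ or $\lceil1/\theta\rceil$ proposals. Its running time has the same mean $1/\theta$ as rejection sampling, but its variance is at most $1/4$, compared with $(1-\theta)/\theta^2$.

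The ability to keep an earlier proposal is essential in this example. Suppose a procedure always returns its latest proposal, and that $n$ is its largest possible running time. Its output distribution is then at least $\Pr\{\tau=n\}P$, so it cannot be exact, because $\inf w=0$. The single state held by the Metropolis chain removes this obstacle, and Theorem 3 shows that storing further proposals permits no additional running time distributions.
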